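# Learning with Inexact Packing Solvers: The Price of Fenchel-Young Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Fenchel-Young guarantees for combinatorial layers usually require an exact solver. One-step local search MCMC layers obtain a convex loss without one, by using the solver's neighborhoods and starting from the target. We ask whether these two features are necessary, for packing problems with $d$ items and a linear objective.

We first turn any deterministic $(1+\varepsilon)$-approximate solver, $\varepsilon\le1$, into a Fenchel-Young layer with approximation ratio $O(1+\sqrt{\varepsilon d})$. The layer can be evaluated to any inverse polynomial accuracy with polynomially many calls. We then prove that this ratio is optimal up to a factor $O(\sqrt{\log d})$ in the oracle model. The lower bound holds for every target-independent layer that is a gradient, convex or not, even when all local optima are within $1+\varepsilon$ of optimal. It also holds for every target-dependent convex loss built from a black-box solver. In contrast, the one-step MCMC loss preserves the guarantee of its neighborhoods exactly. Assuming indistinguishability obfuscation and injective pseudorandom generators, both separations persist, with a smaller exponent, when the instance is given explicitly.

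## 1 Introduction

Decision-focused learning trains a model whose predicted scores $\theta$ are passed to a combinatorial layer

$$\theta\mapsto\operatorname*{argmax}_{y\in\mathcal Y}\ \langle\theta,y\rangle. \tag{1}$$

Given a target $y$, the standard update direction is $\hat y(\theta)-y$, where $\hat y$ is a smoothed version of (1). When $\hat y$ is the gradient of a convex function, this is the gradient of a Fenchel-Young loss (Blondel et al., 2020). An exact solver provides such a layer (Berthet et al., 2020). With a heuristic in its place, the update need not be the gradient of anything.

Vivier-Ardisson et al. (2025) recover a convex loss from local search. They show that one Metropolis-Hastings step, started at the target, gives an unbiased gradient of a target-dependent Fenchel-Young loss. They attribute their guarantees to having opened the solver, and list this requirement as a limitation.

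Their construction raises two questions. Could a good black-box solver have given an equally good loss? And could a good local search have given a layer that needs no target, optimizes well, and is still a gradient? For packing problems, we show that both answers are negative in the worst case, and we determine the loss in quality up to a logarithmic factor. Our contributions, summarized in Table 1, are the following.

- We show that an efficiently computable convex loss can detect targets that are suboptimal by a factor $D$ if and only if some efficiently searchable, possibly fractional, neighborhood system has locality gap $D$. For explicit neighborhoods, the one-step MCMC loss attains this factor (Section 3).
- We turn any deterministic $(1+\varepsilon)$-approximate solver into a Fenchel-Young layer with ratio $O(1+\sqrt{\varepsilon d})$. The ratio tends to $1$ as $\varepsilon d\to0$ (Theorem 1).
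- We prove two lower bounds of $\Omega(\sqrt{\varepsilon d/\log d})$ for polynomially many oracle queries. One applies when neighborhoods are available but the target is not. The other applies when the target is available but only a solver is given (Theorem 2).
- Under the cryptographic assumptions above, we prove lower bounds of $\Omega(d^{1/34})$ against all polynomial-time algorithms that read the whole instance. In particular, local search can be $(1+o(1))$-optimal on a class of instances where every efficiently solvable convex relaxation has a polynomial gap (Theorem 3).

**Table 1.** Best worst-case factor for packing problems with polynomially many queries, for $1/d\le\varepsilon\le1/3$. The notation $\tilde\Theta$ hides a factor $\sqrt{\log d}$.

| Available | Gradient layer, no target | Convex loss, may use the target |
|---|---|---|
| $(1+\varepsilon)$-approximate solver | $\tilde\Theta(\sqrt{\varepsilon d})$ | $\tilde\Theta(\sqrt{\varepsilon d})$ |
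| Explicit neighborhoods with gap $1+\varepsilon$ | $\tilde\Theta(\sqrt{\varepsilon d})$ | at most $1+\varepsilon$ (one MCMC step) |

All proofs are in the appendix.

## 2 Background and related work

### 2.1 Problem setup

We identify binary vectors with subsets of $[d]$. A *packing instance* is a family $\mathcal Y\subseteq\{0,1\}^d$ that contains every singleton and is closed under taking subsets. Examples include multi-dimensional knapsack, set packing and independent set. We write

$$\mathcal C=\operatorname{conv}(\mathcal Y),\qquad h(\theta)=\max_{y\in\mathcal Y}\langle\theta,y\rangle=h(\theta_+).$$

A *$(1+\varepsilon)$-solver* is a deterministic measurable map $\mathcal A:\mathbb R_+^d\to\mathcal Y$ with $\langle\theta,\mathcal A(\theta)\rangle\ge h(\theta)/(1+\varepsilon)$. The value of $\varepsilon$ is known. Except in Theorem 3, an instance is accessed through a membership oracle for $\mathcal Y$, together with a solver or neighborhoods when these are provided.

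A function of $\theta$, and possibly of $y$, is *tractable* on a class of instances if one randomized algorithm estimates it with expected error at most $\delta$ in time $\operatorname{poly}(d,\|\theta\|,1/\delta)$. Oracle calls and real arithmetic have unit cost. In particular, a polynomial-time unbiased estimator with polynomial variance suffices. In the definitions below, $P\ge1$ denotes a polynomial in $d$ that does not depend on the instance, and $D\ge1$.

> **Definition 1 (Layers).** A layer $\hat y:\mathbb R^d\to\mathcal C$ has *ratio* $D$ if $\langle\theta,\hat y(\theta)\rangle\ge h(\theta)/D-P$ for all $\theta$. It is *conservative* if $\hat y=\nabla F$ for a continuously differentiable $F$. It is a *Fenchel-Young layer* if $F$ is also convex.

Thus a continuous layer is conservative exactly when $\hat y(\theta)-y$ is the gradient of some loss. A Fenchel-Young layer maximizes $\langle\theta,\mu\rangle-\Omega(\mu)$ over $\mu$, with $\Omega=F^*$. The term $P$ allows for smoothing and becomes negligible when $\theta$ is scaled up.

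A general loss need not come from a solver. We judge it by how well it separates optimal targets from poor ones.

> **Definition 2 (Losses).** A loss $\ell(\theta;y)$ is $P$-Lipschitz in $\theta$ for $\|\cdot\|_\infty$ and normalized by $\ell(0;y)=0$. It has *resolution* $D$ if, for all $\theta\in\mathbb R^d$ and $y\in\mathcal Y$:
>
> (a) $\ell(\theta;y)\le P$ whenever $y$ is optimal for $\theta$;
>
> (b) $h(\theta)\le D\langle\theta,y\rangle+P\,(1+\ell(\theta;y)_+)$.

With an exact solver, the perceptron loss and the Gaussian perturbed Fenchel-Young loss have resolution $1$.

### 2.2 Inexact solvers as layers

Kulesza and Pereira (2007) and Finley and Joachims (2008) showed that approximate inference can invalidate structured learning guarantees. One remedy is to solve a convex relaxation exactly (Mandi and Guns, 2020). Another is to compare the target only with nearby solutions, as in pseudo-max learning (Sontag et al., 2010), one-step MCMC layers (Vivier-Ardisson et al., 2025) and one-step regularized large neighborhood search (Vivier-Ardisson et al., 2026). Sutskever and Tieleman (2010) proved that a particular contrastive divergence update is not a gradient. Our lower bounds concern every efficient way of repairing such a defect.

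### 2.3 Black-box reductions

Gradients of convex functions are also the allocation rules of truthful single-buyer mechanisms (Rochet, 1987). Such rules can be obtained from an LP rounding algorithm (Lavi and Swamy, 2011) or from a fully polynomial approximation scheme (Dughmi and Roughgarden, 2014). Neither result applies to an arbitrary solver of fixed accuracy. Ellipsoidal approximation gives a factor of order $\sqrt d$ (Goemans et al., 2009), which does not improve with the solver's accuracy.

The closest impossibility results are the following.

- Chawla et al. (2012) prove a polynomial loss for feasible sets that are not downward closed. Pass and Seth (2014) give a cryptographic version.
- Gergatsouli et al. (2019) treat downward-closed sets, but compare with the average performance of an algorithm that has no worst-case guarantee.
- Dughmi and Vondrák (2011) treat submodular objectives.

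We borrow two ideas from this literature: hiding overlapping sets, and amplifying a small gap through many levels. To our knowledge, the dependence $\sqrt{\varepsilon d}$, the separations involving local search, and their versions for explicit instances are new.

## 3 Local search-based losses

### 3.1 From convex losses to neighborhoods

We allow neighborhoods to be large or fractional, provided that they can be searched.

> **Definition 3 (Neighborhoods).** A neighborhood system assigns to each $y\in\mathcal Y$ a compact set $\mathcal N(y)\subseteq\mathcal C$ that contains $y$ and does not depend on $\theta$. Its *gain* is $\Gamma_y(\theta)=\max_{\mu\in\mathcal N(y)}\langle\theta,\mu-y\rangle$. It has *gap* $\alpha\ge1$ if
> $$h(\theta)\le\alpha\langle\theta,y\rangle+P\,\Gamma_y(\theta)\quad\text{for all }\theta,y.$$
> It is *tractable* if its gain is. It is *explicit* if $\mathcal N(y)$ is a subset of $\mathcal Y$ that can be listed in polynomial time.

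For explicit systems this is the usual locality gap: every local optimum is within a factor $\alpha$ of optimal (Lemma 1).

> **Proposition 1 (Convex losses are local search losses).** A class of instances has a tractable convex loss with resolution $D$ if and only if it has a tractable neighborhood system with gap $D$.

See Appendix A.1 for the proof. Thus every convex loss determines a local search, whether or not it was designed from one.

### 3.2 One MCMC iteration and many

Given an explicit system, define a proposal $q(y,\cdot)$ as follows. With probability $1/2$, draw a uniform element of $\mathcal N(y)$. Otherwise, draw a uniform binary vector, and stay at $y$ if it is infeasible. The second component only serves to make all moves reversible. Let $(y^{(k)})$ be the Metropolis-Hastings chain with this proposal and stationary law proportional to $e^{\langle\theta,y\rangle}$.

> **Proposition 2 (MCMC layers preserve the gap).** Suppose an explicit system has gap $\alpha\le d$.
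>
> (i) The one-step Fenchel-Young loss of Vivier-Ardisson et al. (2025, Proposition 3), normalized at $\theta=0$, is tractable and has resolution $\alpha$.
>
> (ii) For $\gamma\in(0,1)$ and some $K=\operatorname{poly}(d,1/\gamma)$, the layer $\mathbb E\big[\frac1K\sum_{k=1}^Ky^{(k)}\big]$, started at the empty set, has ratio $\alpha/(1-\gamma)$.

See Appendix A.2 for the proof. One step gives a gradient but needs a target. Many steps give a good layer without a target, but we have not claimed that it is a gradient. The next two sections determine the cost of making it one.

## 4 Fenchel-Young layers from black-box solvers

> **Theorem 1 (Convexification of an inexact solver).** Let $0<\varepsilon\le1$. Packing instances with a $(1+\varepsilon)$-solver have a tractable Fenchel-Young layer with ratio
> $$D=\begin{cases}1+O\big((\varepsilon d)^{1/4}\big)&\text{if }\varepsilon d\le1,\\[2pt] O\big(\sqrt{\varepsilon d}\big)&\text{if }\varepsilon d>1.\end{cases}$$
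> They also have a tractable convex loss with resolution $D$.

See Appendix A.3 for the proof. The potential $F$ is exactly convex. Its gradient can be estimated as accurately as desired, although the accuracy of the solver stays fixed.

**Construction.** We first rescale the coordinates so that $\mathcal C$ contains the unit cube and every point of $\mathcal C$ has $\ell_1$ norm at most $4d$. We then smooth the solver's value with multiplicative noise. If solutions have $\ell_1$ norm at most $M$, the remaining negative curvature is cancelled by a separable term whose slope is $O(\varepsilon M)$ in each coordinate.

This alone loses a factor $\varepsilon d$. To do better, we keep each coordinate with probability $\rho$ and cap the norm of solutions at $M=4\rho d$. This loses a factor $O(1/\rho)$ in value, but the average slope of the correction drops to $O(\varepsilon d\rho^2)$. Taking $\rho=(\varepsilon d)^{-1/2}$ gives the theorem.

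**Associated relaxation.** The layer optimizes a regularized objective over a convex set $\mathcal K$ with $\mathcal C/D\subseteq\mathcal K\subseteq\mathcal C$. Multiplying by $D$ gives a Fenchel-Young layer on the relaxation $D\mathcal K$, which contains every target.

## 5 Lower bounds

### 5.1 Oracle access

> **Theorem 2 (Neighborhoods and targets are both needed).** Let $0<\varepsilon\le1$.
>
> (i) On packing instances with explicit neighborhoods of gap $1+\varepsilon$ and a $(1+\varepsilon)$-solver, every tractable conservative layer has ratio $\Omega(\sqrt{\varepsilon d/\log d})$.
>
> (ii) On packing instances with a $(1+\varepsilon)$-solver, every tractable convex loss has resolution $\Omega(\sqrt{\varepsilon d/\log d})$. The same holds for every tractable loss that is nondecreasing in the scores of items outside the target.
>
> The constants depend only on the polynomials in the definitions. The bounds remain true if computation is free and only queries are counted.

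See Appendices A.4 and A.5 for the proof. Neither part requires convexity. The obstruction is already present in the requirement that raising the score of a wrong item should not lower the loss.

Together with Proposition 2, part (i) limits extensions of the one-step result to long chains. For fixed $\varepsilon$, a polynomial-length MCMC layer has ratio $1+O(\varepsilon)$. Every tractable replacement that is the gradient of a loss has ratio $\Omega(\sqrt{d/\log d})$.

Together with Theorem 1, part (ii) identifies the accuracy that a black-box solver needs. Constant resolution is possible when $\varepsilon=O(1/d)$, and impossible when $\varepsilon d/\log d\to\infty$.

**Hard instances.** Each instance hides two nested sets $T\subset T'$. To an algorithm that knows $T'$, it looks like a matroid allowing $r$ items from $T'$. To one that knows $T$, it looks like a matroid allowing slightly more items from $T$. A monotone potential cannot give $T$ a larger value than $T'$, so it must ignore this increase. We repeat the comparison until the allowed number of items has grown by a factor of order $\sqrt{\varepsilon d/\log d}$, while the hidden set has lost at most half of its elements.

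### 5.2 Explicit instances

We now give the algorithm a polynomial-size Boolean circuit that decides membership in $\mathcal Y$. Running time is measured in bit operations. We assume that the following primitives exist and are secure against polynomial-size distinguishers.

- An *indistinguishability obfuscator* (Barak et al., 2012; Jain et al., 2021). This is an efficient randomized map on circuits that preserves functionality. Its outputs on two equivalent circuits of equal size are computationally indistinguishable.
- An *injective pseudorandom generator* from $\{0,1\}^k$ to $\{0,1\}^{2k}$.

> **Theorem 3 (Separations without oracles).** Under these assumptions, there are classes of packing instances, given by circuits and defined for infinitely many $d$, with the following properties.
>
> (i) In the first class, explicit neighborhoods have gap $1+O(d^{-1/34})$, but every tractable conservative layer has ratio $\Omega(d^{1/34})$.
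>
> (ii) In the second class, a polynomial-time algorithm has approximation ratio $1+O(d^{-1/34})$, but every tractable convex loss has resolution $\Omega(d^{1/34})$. Hence every tractable neighborhood system has gap $\Omega(d^{1/34})$.

See Appendix A.6 for the proof. Part (i) also excludes efficiently solvable convex relaxations $\mathcal C\subseteq\mathcal P\subseteq D\mathcal C$ with $D=o(d^{1/34})$, since Gaussian smoothing turns $\mathcal P/D$ into a layer with ratio $D$. Convex relaxation, local search and general approximation therefore have polynomially different power on packing problems, under the stated assumptions.

## 6 Conclusion, limitations and future work

For packing problems, turning a $(1+\varepsilon)$-solver into a Fenchel-Young layer or a convex loss costs a factor $\tilde\Theta(1+\sqrt{\varepsilon d})$ in the oracle model. Neither access to neighborhoods nor access to the target removes this cost alone. The one-step MCMC loss uses both and loses nothing.

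**Limitations.** The lower bounds are worst-case statements on constructed instances. They concern layers and losses, and do not exclude learning rules that follow no potential, such as online methods with approximation oracles (Kakade et al., 2009). Theorem 1 provides arbitrarily accurate gradient estimates rather than exactly unbiased ones, and we have not tested it numerically. Theorem 3 is conditional, and its exponent is not optimized.

**Future work.** We leave open the remaining factor $\sqrt{\log d}$, and whether Theorem 3 follows from a worst-case complexity assumption. It would also be useful to know whether the separations occur on standard routing or scheduling problems.

## Notation

| Notation | Description |
|---|---|
| $\theta(S)$ | $\sum_{i\in S}\theta_i$ |
| $\mathbf 1_S$, $\theta_S$ | Indicator of $S$, restriction of $\theta$ to $S$ |
| $u\circ v$, $u_+$ | Coordinatewise product, coordinatewise positive part |
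| Sublinear | Convex and positively homogeneous |
| $\mathcal M(U,r)$ | The matroid $\{S:\lvert S\rvert\le m,\ \lvert S\cap U\rvert\le r\}$, with $m$ fixed by the context |

## A Proofs

### A.1 Proof of Proposition 1

Given a neighborhood system, take $\ell(\theta;y)=\Gamma_y(\theta)$. This function is convex and $d$-Lipschitz, and it vanishes when $y$ is optimal. Condition (b) follows from the gap inequality.

Conversely, fix $y$ and a convex loss with resolution $D$. Define

$$\sigma(\theta)=\inf\{\tau>0:\ell(\theta/\tau;y)\le P\}.$$

The set $\{\ell(\cdot;y)\le P\}$ is closed and convex, and contains the unit $\ell_\infty$ ball. Hence $\sigma$ is the support function of a compact convex set $V$ that contains $0$ and lies in the unit $\ell_1$ ball. Put $\mathcal N(y)=y+V$, so that $\Gamma_y=\sigma$.

**Feasibility.** By (a), $\sigma$ vanishes on the normal cone of $\mathcal C$ at $y$. By polarity, every $v\in V$ can be written as $v=\sum_{y'\ne y}\lambda_{y'}(y'-y)$ with $y'\in\mathcal Y$ and $\lambda\ge0$. The vectors $y'-y$ lie in a common orthant and have $\ell_1$ norm at least $1$. Therefore $\sum\lambda_{y'}\le\|v\|_1\le1$, and $y+v\in\mathcal C$.

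**Gap.** Apply (b) to $\theta/\tau$ with $\tau>\sigma(\theta)$, and let $\tau$ decrease to $\sigma(\theta)$. This gives $h(\theta)\le D\langle\theta,y\rangle+P(1+P)\sigma(\theta)$.

**Tractability.** Let $\delta'>0$. Convexity and $\ell(0;y)=0$ give

$$\ell(\theta/\tau;y)\le\frac P{1+\delta'}\ \text{ if }\tau\ge(1+\delta')\sigma(\theta),\qquad \ell(\theta/\tau;y)\ge(1+\delta')P\ \text{ if }\tau\le\frac{\sigma(\theta)}{1+\delta'}.$$

Since $\sigma(\theta)\le\|\theta\|_\infty$, bisection over $\tau\in[\delta,\|\theta\|_\infty]$ with $\delta'=\delta/(1+\|\theta\|_\infty)$ finds $\sigma(\theta)$ within $O(\delta)$. It only evaluates $\ell$ at polynomially bounded inputs and to inverse polynomial accuracy. ∎

### A.2 Proof of Proposition 2

The following lemma is in the spirit of Orlin et al. (2004).

> **Lemma 1.** Let $\mathcal N$ be explicit. Suppose that, for every $\theta\in\mathbb R^d$, $\Gamma_y(\theta)=0$ implies $h(\theta)\le\alpha\langle\theta,y\rangle$. Then
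> $$\Gamma_y(\theta)\ge\frac{h(\theta)/\alpha-\langle\theta,y\rangle}{2d}\quad\text{for all }\theta,y. \tag{2}$$
> Starting from the empty set, $O(d\log(2/\gamma))$ best-improvement steps give a solver with ratio $\alpha(1+\gamma)$, for any $\gamma\in(0,1]$.

*Proof.* Write $\Gamma=\Gamma_y(\theta)$ and $\theta'=\theta+\Gamma(2y-\mathbf 1)$. For a neighbor $y'\neq y$,

$$\langle\theta',y'-y\rangle=\langle\theta,y'-y\rangle-\Gamma\|y'-y\|_1\le0.$$

Thus $y$ is locally optimal for $\theta'$, and $h(\theta)-d\Gamma\le h(\theta')\le\alpha(\langle\theta,y\rangle+d\Gamma)$. This gives (2), since $\alpha\ge1$. By (2), each step multiplies $(h(\theta)/\alpha-\langle\theta,y\rangle)_+$ by at most $1-1/(2d)$. ∎

Let $n_0=\operatorname{poly}(d)$ bound the neighborhood sizes. For distinct feasible $y,y'$, put $c_{y,y'}=\log(q(y',y)/q(y,y'))$. Both probabilities are at least $2^{-d-1}$, so $|c_{y,y'}|\le d+1$. Define

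$$W_y(\theta)=\sum_{y'\ne y}q(y,y')\langle\theta,y'-y\rangle_+.$$

Then $W_y\ge\Gamma_y/(2n_0)$, and $W_y(\theta)=0$ when $y$ is optimal.

**One step.** Let $\chi(u)=e^u$ for $u\le0$ and $\chi(u)=1+u$ for $u>0$. Up to an additive constant, the one-step loss is

$$\sum_{y'\ne y}q(y,y')\,\chi\big(\langle\theta,y'-y\rangle+c_{y,y'}\big).$$

It is convex. Since $\chi'(u)=\min(1,e^u)$, its gradient is $\mathbb E[y^{(1)}]-y$. We have $|\chi(u+c_{y,y'})-u_+|\le d+2$, so the normalized loss is within $2(d+2)$ of $W_y$. This gives (a), and (b) follows from (2). The loss is tractable because $\ell(\theta;y)=\int_0^1\langle\theta,\nabla\ell(u\theta;y)\rangle\,du$ can be estimated by Monte Carlo.

**Many steps.** For $|c|\le d+1$ and every real $u$, we have $u\min(1,e^{u+c})\ge u_+-(d+2)$. The expected increase of the objective in one step is therefore at least $W_y(\theta)-(d+2)$. Put $e_k=h(\theta)/\alpha-\mathbb E\langle\theta,y^{(k)}\rangle$. By (2),

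$$e_{k+1}\le\Big(1-\frac1{4dn_0}\Big)e_k+d+2.$$

Hence $\frac1K\sum_{k=1}^Ke_k\le\frac{4dn_0}K\cdot\frac{h(\theta)}\alpha+4dn_0(d+2)$. Take $K=\lceil4dn_0/\gamma\rceil$. ∎

### A.3 Proof of Theorem 1

> **Lemma 2 (Convexification).** There is an absolute constant $c$ such that the following holds. Let $g:\mathbb R_+^n\to\mathbb R_+$ be nondecreasing and sublinear, with $g(\mathbf 1)\le M$ and $M>0$. Let $f$ be measurable, with $g/(1+\varepsilon)\le f\le g$ and $0<\varepsilon\le3$. Let $0<\beta\le1/2$ and $\lambda=c\varepsilon M/\beta^3$. Then there is a nondecreasing sublinear function $\bar g$ with
> $$\frac{g(\theta)}{e^\beta(1+\varepsilon)}+\lambda\|\theta\|_1\le\bar g(\theta)\le\frac{g(\theta)+2\lambda\|\theta\|_1}{1-\beta}. \tag{3}$$
> It can be computed to relative error $\delta$, with probability $1-\delta$, from $\operatorname{poly}(1/\delta)$ evaluations of $f$.

*Proof.* Let $\xi_1,\dots,\xi_n$ be independent with density $\varrho(x)=140x^3(1-x)^3$ on $[0,1]$. Extended by zero, $\varrho$ is $C^2$, and $I=\int\varrho'^2/\varrho$ is finite. For $\theta\ge0$, put $w=\theta+\beta\mathbf 1$ and

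$$\phi(\theta)=\mathbb E f(w\circ e^{-\beta\xi})+\lambda\sum_i\psi(\theta_i),\qquad\psi(u)=2u-\beta\log(1+u/\beta).$$

We have $1\le\psi'\le2$ and $\psi''(\theta_i)=\beta/w_i^2$. With $a=e^\beta(1+\varepsilon)<7$,

$$g(\theta)/a+\lambda\|\theta\|_1\le\phi(\theta)\le g(\theta)+\beta M+2\lambda\|\theta\|_1. \tag{4}$$

**Convexity and monotonicity.** We show that $\phi$ is convex and nondecreasing on $\mathcal D=\{\theta\ge0:g(\theta)\le8M\}$. The function $\mathbb Eg(w\circ e^{-\beta\xi})$ has both properties, so it suffices to control the error

$$e(w)=\mathbb E[X],\qquad X=(f-g)(w\circ e^{-\beta\xi}).$$

On $\mathcal D$, we have $|X|\le\varepsilon g(w)\le9\varepsilon M$. In the variables $v=\log w$, the error is the convolution

$$E(v)=\int(f-g)(e^u)\prod_i\beta^{-1}\varrho\big((v_i-u_i)/\beta\big)\,du.$$

Put $s_i=\varrho'(\xi_i)/\varrho(\xi_i)$. These variables are independent and centered, with variance $I$. Differentiating the kernel gives $\partial_iE=\beta^{-1}\mathbb E[Xs_i]$ and

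$$\nabla^2E[z,z]=\beta^{-2}\,\mathbb E\Big[X\Big(\sum_{i\ne j}z_iz_js_is_j+\sum_iz_i^2\frac{\varrho''(\xi_i)}{\varrho(\xi_i)}\Big)\Big].$$

The first sum has $L^2$ norm at most $\sqrt2I\|z\|_2^2$. The second has $L^1$ norm at most $\|z\|_2^2\int|\varrho''|$. Neither bound depends on $n$. By the chain rule, $\partial_ie=\partial_iE/w_i$ and

$$\nabla^2e[z,z]=\nabla^2E[z/w,z/w]-\sum_i(\partial_iE)\,z_i^2/w_i^2.$$

As $w_i\ge\beta$, there is an absolute constant $c$ such that, on $\mathcal D$,

$$|\partial_ie|\le\frac{c\varepsilon M}{\beta^2}\le\lambda,\qquad|\nabla^2e[z,z]|\le\frac{c\varepsilon M}{\beta^2}\sum_i\frac{z_i^2}{w_i^2}=\lambda\sum_i\psi''(\theta_i)z_i^2.$$

The separable term thus dominates both derivatives of the error, which proves the claim.

**Homogenization.** By (4), $\phi>8M/7$ outside $\mathcal D$. The set $\{\phi\le M\}$ is therefore contained in $\mathcal D$, and is convex and downward closed in $\mathbb R^n_+$. Define

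$$\bar g(\theta)=M\inf\{\tau>0:\phi(\theta/\tau)\le M\}.$$

This function is nondecreasing and sublinear, and (4) gives (3).

**Computation.** Let $\theta\ne0$, $\tau^*=\bar g(\theta)/M$ and $\delta\le1/4$. By continuity $\phi(\theta/\tau^*)=M$, while $\phi(0)\le M/2$. Convexity on $\mathcal D$, together with the bound outside $\mathcal D$, gives

$$\phi(\theta/\tau)\le(1-\delta/4)M\ \text{ if }\tau\ge(1+\delta)\tau^*,\qquad\phi(\theta/\tau)\ge(1+\delta/2)M\ \text{ if }\tau\le\frac{\tau^*}{1+\delta}.$$

Every sample $f(w\circ e^{-\beta\xi})$ lies in $[g(w)/7,g(w)]$. Averaging therefore estimates $\phi$ to relative error $\delta/10$ with $\tilde O(\delta^{-2})$ samples. By (3), $f(\theta)+\lambda\|\theta\|_1$ gives $\bar g(\theta)$ up to a constant factor. Bisection completes the computation. ∎

We now prove the theorem. Write $f(\theta)=\langle\theta,\mathcal A(\theta)\rangle$.

**Step 1: rescaling.** Start from $z=\mathbf 1/d\in\mathcal C$. While $f(1/z)>2d$, set $x=\mathcal A(1/z)$ and replace $z$ by $(2dz+x)/(2d+1)$. This Frank-Wolfe step increases $\sum_i\log z_i$ by

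$$\sum_i\log\Big(1+\frac{x_i}{2dz_i}\Big)-d\log\Big(1+\frac1{2d}\Big)\ge\log2-\frac12>0.$$

The sum starts at $-d\log d$ and is never positive, so the procedure stops after $O(d\log d)$ calls. At that point $z\in\mathcal C$ and $h(1/z)\le4d$.

In Steps 2 and 3, we use the coordinates $x_i/z_i$ for solutions and $z_i\theta_i$ for scores, keeping the same symbols. Objective values are unchanged, and

$$[0,1]^d\subseteq\mathcal C\subseteq\{x\ge0:\|x\|_1\le4d,\ x_i\le1/z_i\}.$$

For $\theta\ge0$, we also have $h(\theta)\ge\|\theta\|_1$ and $h(\theta)\ge\max_i\theta_i/z_i$. We construct a tractable nondecreasing sublinear function $H$ with $h/D\le H\le h$ on $\mathbb R^d_+$.

**Step 2: the case $\varepsilon d\le1$.** Apply Lemma 2 with $g=h$, $M=4d$ and $\beta=(\varepsilon d)^{1/4}/2$. Then $\lambda=O((\varepsilon d)^{1/4})$. By (3), the function $H=(1-\beta)\bar g/(1+2\lambda)$ works with

$$D=\frac{e^\beta(1+\varepsilon)(1+2\lambda)}{1-\beta}=1+O\big((\varepsilon d)^{1/4}\big).$$

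**Step 3: the case $\varepsilon d>1$.** Put $\rho=(\varepsilon d)^{-1/2}$ and $M=4\rho d\ge1$. For $J\subseteq[d]$ and $\theta\ge0$ supported on $J$, define

$$g_J(\theta)=\max\{\langle\theta,x\rangle:x\in\mathcal C,\ \|x\|_1\le M\}=\min_{0\le\tau\le\|\theta\|_\infty}\big[M\tau+h((\theta-\tau\mathbf 1)_+)\big].$$

The second equality is linear programming duality. Note that $g_J(\mathbf 1_J)\le M$ and $g_J(\theta)\ge\|\theta\|_\infty$.

To approximate $g_J$, replace $h$ by $f$, minimize over a uniform grid of $[0,\|\theta\|_\infty]$ with $\lceil M/\varepsilon\rceil=O(d^2)$ intervals, and divide by $1+\varepsilon$. Call the result $f_J$. Rounding the optimal $\tau$ upwards costs at most $\varepsilon\|\theta\|_\infty$, so

$$g_J/(1+\varepsilon)^2\le f_J\le g_J.$$

Since $(1+\varepsilon)^2\le1+3\varepsilon$, Lemma 2 applies with $3\varepsilon$ and $\beta=1/2$. It gives functions $\bar g_J$ with $\lambda=O(\varepsilon M)$. Set $\bar g_\varnothing=0$. Let $J$ contain each coordinate independently with probability $\rho$, and define

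$$H_0(\theta)=\mathbb E_J\,\bar g_J(\theta_J)+\max_i\theta_i/z_i.$$

By (3), $H_0(\theta)\le3h(\theta)+4\lambda\rho\|\theta\|_1$. Since $\lambda\rho=O(\varepsilon d\rho^2)=O(1)$, we get $H_0\le c_0h$ for an absolute constant $c_0$.

For the lower bound, let $x$ be optimal for $\theta$. At most $4d/M=1/\rho$ coordinates have $x_i>M$. They contribute at most $\rho^{-1}\max_i\theta_i/z_i$ to $h(\theta)$. The point $Mx_J/(M+\|x_J\|_1)$ is feasible in the definition of $g_J$. Conditioning on $i\in J$ and applying Jensen's inequality gives

$$\mathbb E\,g_J(\theta_J)\ge\sum_{i:\,x_i\le M}\rho\,\theta_ix_i\,\frac M{M+x_i+4\rho d}\ge\frac\rho3\sum_{i:\,x_i\le M}\theta_ix_i.$$

As $\bar g_J\ge g_J/7$, we obtain $H_0\ge\rho h/21$. Thus $H=H_0/c_0$ works with $D=21c_0\sqrt{\varepsilon d}$. It is tractable by sampling $J$ and using Lemma 2.

**Step 4: the layer and the loss.** Return to the original coordinates. The map $\theta\mapsto H(\theta_+)$ is sublinear on $\mathbb R^d$ and lies between $h/D$ and $h$. It is therefore the support function of a compact convex set $\mathcal K$ with $\mathcal C/D\subseteq\mathcal K\subseteq\mathcal C$.

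Following Berthet et al. (2020), let $Z$ be standard Gaussian and put

$$F(\theta)=\mathbb E\,H((\theta+Z)_+),\qquad\hat y(\theta)=\nabla F(\theta)=\mathbb E\big[Z\,H((\theta+Z)_+)\big].$$

Then $F$ is smooth and convex, and $\hat y$ takes values in $\mathcal K$. The last expectation is tractable by Monte Carlo, with estimates of $H$ clipped to $[0,\|\theta+Z\|_1]$. Jensen's inequality gives $F\ge h/D$, and $F(0)\le d$. By convexity,

$$h(\theta)\ge\langle\theta,\hat y(\theta)\rangle\ge F(\theta)-F(0)\ge h(\theta)/D-d.$$

So the layer has ratio $D$. The same inequalities show that the convex loss $(F(\theta)-F(0)-\langle\theta,y\rangle)_+$ has resolution $D$. ∎

### A.4 The hard instances

Fix positive integers $m\ge r'\ge r$, $b$ and $B\ge2b$, and put $L=\lceil(r'-r)/b\rceil+1$. For disjoint $T,R\subseteq[d]$, let $T'=T\cup R$. Define $\mathcal Y$ as the family of sets $S$ satisfying

$$|S|\le m,\quad|S\cap T|\le r',\quad|S\cap R|\le B,\quad|S\cap T'|\le r+L\,(2b-|S\cap R|)_+. \tag{5}$$

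This is a packing instance. Since $r+Lb\ge r'+b$, the definition gives two facts.

- **(F1)** The families $\mathcal Y$ and $\mathcal M(T,r')$ agree on $S$, unless $|S|\le m$ and $|S\cap R|>b$.
- **(F2)** The families $\mathcal Y$ and $\mathcal M(T',r)$ agree on $S$, unless either $|S\cap T'|>r$ and $|S\cap R|<2b$, or $|S\cap T'|\le r$ and $|S\cap R|>B$.

Let $\mathcal N(S)$ consist of the feasible sets of the form $S\setminus I$ or $(S\setminus I)\cup\{i\}$, where $I$ is a possibly empty interval of $[d]$. It can be listed with $O(d^3)$ membership queries.

> **Lemma 3 (Locality gap).** If $\eta=B(L+1)/r\le1/4$, this system has gap $1+6\eta$.

*Proof.* Let $S$ be locally optimal and $O$ optimal for $\theta$. Scores are nonnegative on $S\cup O$, because single items can be removed. By Lemma 1, it suffices to show that $\theta(O)\le(1+6\eta)\theta(S)$.

Match elements of $O\setminus S$ with distinct elements of $S\setminus O$. First match as many as possible within $T$, and as many as possible within $R$. Call the other elements of $O\setminus S$ *leftover*. If $|S|=m$, match them arbitrarily with unused elements of $S\setminus O$, which is possible since $|O|\le m$. If $|S|<m$, give them no partner.

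Call $o\in O\setminus S$ *good* if adding $o$ and removing its partner, if any, preserves feasibility. Otherwise call it *bad*. By local optimality, the good elements have total score at most $\theta(S\setminus O)$. It remains to bound the total score of the bad ones by $6\eta\,\theta(S)$.

Only leftover elements of $T'$ can be bad. If there is a leftover element in $R$, then $|S\cap R|<|O\cap R|\le B$. So if $|S\cap T|<r-B$, every exchange leaves at most $r-B$ items in $T$ and at most $B$ in $R$, and no element is bad. We may thus assume $|S\cap T|\ge r-B\ge r/2$.

There are at most $r'-r+B\le B(L+1)$ leftover elements in $T$. Each can be swapped with any element of $S\cap T$, so its score is at most $2\theta(S)/r$. Their total score is at most $2\eta\,\theta(S)$.

There are at most $B$ leftover elements in $R$. Each can be added after removing any $L+1$ elements of $S\cap T$. Indeed, this lowers the left side of the last constraint in (5) by $L$, and its right side by at most $L$. There are at least $\lfloor r/(2(L+1))\rfloor\ge r/(4(L+1))$ disjoint intervals that each contain $L+1$ elements of $S\cap T$. One of them has $\theta(S\cap I)\le4(L+1)\theta(S)/r$. By local optimality, this bounds the score of each leftover element of $R$. Their total score is at most $4\eta\,\theta(S)$. ∎

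**Sequences of instances.** We use parameters $r_0<\dots<r_N$ and $m=m_0>\dots>m_N$, with $1\le N<d$. The random instance $\mathcal Y_j$, for $0\le j<N$, is given by (5) with $(r,r')=(r_j,r_{j+1})$. Its pair $T\subset T'$ is uniform subject to $|T'|=m_j$ and $|T|=m_{j+1}$. We require

$$r_1+B\le2r_0,\qquad m/4\le r_N\le m_N. \tag{6}$$

Then $h(\mathbf 1_{T'})\le2r_0$ in $\mathcal Y_0$, and $h(\mathbf 1_T)\ge m/4$ in $\mathcal Y_{N-1}$.

Consider an algorithm that receives a set and access to an instance, and outputs a number in $[0,1]$. We say that it is *fooled* if, for every $j$, each of the following changes moves its expected output by at most $d^{-3}$:

- on input $T'$, replacing $\mathcal Y_j$ by $\mathcal M(T',r_j)$;
- on input $T$, replacing $\mathcal Y_j$ by $\mathcal M(T,r_{j+1})$.

Finally, let $\mathcal Y^+=\mathcal Y\cup\{\{0\}\}$ be the instance with an extra item $0$ that conflicts with all others.

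> **Lemma 4 (Amplification).** Assume (6) and $m\ge4$. Each tractable conservative layer on the instances $\mathcal Y_j$ determines a polynomial-time algorithm such that, if this algorithm is fooled, the layer has ratio $D\ge m/(32r_0)$. The same holds for the resolution of a tractable loss on the instances $\mathcal Y_j^+$, if the loss is convex or is nondecreasing in the scores outside the target. The time bound does not depend on the parameters of the sequence.

*Proof.* Suppose that each instance has a nondecreasing set function $G:2^{[d]}\to[0,1]$, estimated with expected error $d^{-3}$ by a fooled algorithm. Let $a_j$ be the expected output on input $U$ and instance $\mathcal M(U,r_j)$, where $U$ is a uniform set of size $m_j$. In $\mathcal Y_j$,

$$a_{j+1}-2d^{-3}\le\mathbb E\,G(T)\le\mathbb E\,G(T')\le a_j+2d^{-3}.$$

Chaining these inequalities, and using $N<d$, gives

$$\mathbb E_{\mathcal Y_{N-1}}G(T)\le\mathbb E_{\mathcal Y_0}G(T')+4d^{-2}. \tag{7}$$

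**Layers.** Let $\hat y=\nabla F$, and define

$$G(U)=\frac{F(P\mathbf 1_U)-F(0)}{Pd}=\frac1d\int_0^1\langle\mathbf 1_U,\hat y(uP\mathbf 1_U)\rangle\,du.$$

The first expression is nondecreasing in $U$, because $\nabla F\ge0$. The second lies in $[0,h(\mathbf 1_U)/d]$ and can be estimated by sampling $u$. For $u\ge1/2$, the integrand is at least $h(\mathbf 1_U)/D-2$. Hence $d\,G(U)\ge h(\mathbf 1_U)/(2D)-1$. Now (7) gives

$$\frac m{8D}-1\le2r_0+\frac4d,$$

and so $D\ge m/(32r_0)$.

**Losses.** If $i\notin y$, then $y$ is optimal for $-u\mathbf 1_{\{i\}}$ for every $u\ge0$. By (a), the loss is bounded above on this ray. A finite convex function that is bounded above on a ray is nonincreasing along every parallel ray (Rockafellar, 1970, Theorem 8.6). Thus convex losses are nondecreasing in the scores outside the target.

Take $y=\{0\}$ and $\theta_U=6P^2\,(2r_0,\mathbf 1_U)$, whose norm is $O(P^2d)$. Let $G(U)$ be $\ell(\theta_U;y)/P-1$, clipped to $[0,1]$. This function is nondecreasing and can be estimated in polynomial time.

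In $\mathcal Y_0^+$, the target is optimal for $\theta_{T'}$, so $G(T')=0$. Suppose that $D\le m/(16r_0)$. In $\mathcal Y_{N-1}^+$, we then have

$$h(\theta_T)-D\langle\theta_T,y\rangle\ge6P^2m/8\ge3P^2.$$

By (b), $\ell(\theta_T;y)\ge3P-1\ge2P$, so $G(T)=1$. This contradicts (7). ∎

### A.5 Proof of Theorem 2

We may assume $\varepsilon\ge1/d$, since $D\ge1$. The instances below have gap at most $1+\varepsilon/3$. By Lemma 1, local search is then a $(1+\varepsilon)$-solver for $\mathcal Y$. Taking the better of its output and $\{0\}$ gives a $(1+\varepsilon)$-solver for $\mathcal Y^+$. Both solvers, and the neighborhoods, can be simulated with polynomially many membership queries.

Let $Q=\operatorname{poly}(d)$ bound the total number of membership queries made by the algorithm of Lemma 4. On any other oracle, we stop it after $Q$ queries.

**Parameters.** Put

$$b=\lceil6\log(Qd^3)\rceil,\quad B=8b,\quad\kappa=\frac\varepsilon{200},\quad r_0=\Big\lceil\frac{30b}\kappa\Big\rceil,\quad m=\Big\lfloor\frac{\sqrt{dr_0}}5\Big\rfloor.$$

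If $m\le4r_0$, then $\varepsilon d/b=O(1)$ and there is nothing to prove. Otherwise $m\le d/100$. Define

$$r_{j+1}=r_j+\lfloor\kappa r_j\rfloor,\qquad n_j=\lceil4bm_j/r_j\rceil,\qquad m_{j+1}=m_j-n_j,$$

and stop at the first $N$ with $r_N\ge m/4$. Then $r_N\le m/2$ and $N<d$. Since $r_{j+1}\ge(1+\kappa/2)r_j$ and $n_j\le5bm/r_j$,

$$\sum_{j<N}n_j\le5bm\cdot\frac3{\kappa r_0}\le\frac m2.$$

Thus $m_j\ge m/2\ge r_j$ for all $j\le N$, and (6) holds. At level $j$,

$$B(L+1)\le8\kappa r_j+24b\le9\kappa r_j.$$

By Lemma 3, the gap is at most $1+54\kappa\le1+\varepsilon/3$, as required.

**Indistinguishability.** Fix the algorithm's randomness and its input set, and run it on the corresponding matroid. Its queries are then fixed sets, independent of $R$. The run on $\mathcal Y_j$ is identical unless one of these queries is an exception in (F1) or (F2). For a fixed $S$, the count $|S\cap R|$ is hypergeometric, so it obeys the usual Chernoff bounds (Hoeffding, 1963).

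Given $T$, the set $R$ is a uniform $n_j$-subset of $[d]\setminus T$. For $|S|\le m$,

$$\mathbb E|S\cap R|\le\frac{2mn_j}d\le\frac{10bm^2}{r_0d}\le\frac b2.$$

The exception in (F1) therefore has probability at most $e^{-b/6}$.

Given $T'$, the set $R$ is a uniform $n_j$-subset of $T'$. If $|S\cap T'|>r_j$, the mean of $|S\cap R|$ is at least $4b$, so $\Pr(|S\cap R|<2b)\le e^{-b/2}$. If $|S\cap T'|\le r_j$, the mean is at most $5b$, so $\Pr(|S\cap R|>8b)\le e^{-3b/5}$.

In each case, the two runs differ with probability at most $Qe^{-b/6}\le d^{-3}$. The algorithm is fooled, and Lemma 4 gives

$$D\ge\frac m{32r_0}=\Omega\Big(\sqrt{\frac{\varepsilon d}{\log d}}\Big)$$

for both layers and losses. ∎

### A.6 Proof of Theorem 3

We publish an obfuscated membership circuit for (5). The set $R$ is generated from a short seed, in such a way that any exceptional query reveals the seed through list decoding. We then remove the exceptions with the pseudorandom generator technique of Sahai and Waters (2014).

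**Parameters.** For a large integer $k$, choose a prime $p\in[k^{10},2k^{10}]$. Put

$$n=p^3,\quad m=k^3n,\quad d=10km,\quad N=\lfloor k^3/4\rfloor,$$

$$r_j=(k^2+j)n,\quad m_j=(k^3-j)n,\quad b=\lfloor n/(4k)\rfloor,\quad B=n.$$

Then (6) holds, $|R|=n$, $m/r_0=k$ and $d=\Theta(k^{34})$. Also $L\le4k+2$, so Lemma 3 gives gap at most $1+30/k$. Lemma 1 gives a polynomial-time algorithm with ratio $1+O(1/k)$ for both $\mathcal Y$ and $\mathcal Y^+$.

All membership circuits below, including those of the matroids, are padded to a common polynomial size and obfuscated with security parameter $k$. A circuit for $\mathcal Y^+$ is built from the obfuscated circuit for $\mathcal Y$. By Lemma 4, it suffices to show that every polynomial-time algorithm is fooled for large $k$.

Fix $j$ and one of the two comparisons in the definition of being fooled. Let $W\in\{T,T'\}$ be the input and $\mathcal M$ the corresponding matroid. Put $U=[d]\setminus T$ if $W=T$, and $U=T'$ if $W=T'$. Given $W$, the set $R$ is a uniform $n$-subset of $U$. The ratio $w=|U|/n$ is an integer, at most $10k^4$.

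**Exceptional queries are biased.** Let $\delta=1/(8k)$. If $\mathcal Y_j$ and $\mathcal M$ disagree on $S$, then

$$\Big|\,|S\cap R|-\frac{|S\cap U|}w\,\Big|\ge\delta n. \tag{8}$$

Indeed, if $W=T$, then $w\ge9k^4$. By (F1), $|S\cap R|>n/(4k)$ and $|S\cap U|/w\le n/(9k)$. If $W=T'$, then $w\le k^3$, and the second exception in (F2) is impossible because $B=|R|$. Hence $|S\cap R|<n/(2k)$ and $|S\cap U|/w>n/k$.

**Generating $R$ from a seed.** Identify $U$ with $\mathbb F_p^3\times\mathbb Z_w$ through a uniformly random bijection. For $\sigma\in\{0,1\}^k$, let $f_\sigma$ be the polynomial over $\mathbb F_p$ with coefficient vector $\sigma$. For $x\in\mathbb F_p$, write $\bar x\in\mathbb Z_w$ for its representative in $\{0,\dots,p-1\}$, reduced modulo $w$. Put

$$R_\sigma=\big\{\big(a,u,v,\overline{uf_\sigma(a)+v}\big):a,u,v\in\mathbb F_p\big\}.$$

For each $\sigma$, the random bijection makes $R_\sigma$ a uniform $n$-subset of $U$. We may therefore take $R=R_\sigma$, with $\sigma$ uniform and independent of $W$ and the bijection.

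**List decoding.** We claim that, given $S$ and the bijection, one can compute in polynomial time a list containing every $\sigma$ for which $R_\sigma$ satisfies (8).

Let $\pi_s=\Pr(\bar x=s)$ for a uniform $x\in\mathbb F_p$, so that $|\pi_s-1/w|\le1/p$. On functions of $(u,v,s)$, use the inner product $\langle\phi,\chi\rangle=p^{-2}\sum_{u,v,s}\phi\chi$. For $a,c\in\mathbb F_p$, define

$$\phi_c(u,v,s)=\mathbf 1\{\overline{uc+v}=s\}-\pi_s,\qquad\chi_a(u,v,s)=\mathbf 1\{(a,u,v,s)\in S\}.$$

For $c\ne c'$, the variables $uc+v$ and $uc'+v$ are independent and uniform. Thus the functions $\phi_c$ are orthogonal. They have norm at most $1$, and $\|\chi_a\|^2\le w$. Bessel's inequality gives $\sum_c\langle\phi_c,\chi_a\rangle^2\le w$. Consequently, the set

$$\mathcal E=\{(a,c):|\langle\phi_c,\chi_a\rangle|\ge\delta/4\}$$

has at most $16wp/\delta^2=O(k^6p)$ elements. It can be computed by enumeration.

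By the definitions of $\phi_c$ and $\chi_a$,

$$\Big|\frac1p\sum_a\langle\phi_{f_\sigma(a)},\chi_a\rangle-\frac1n\Big(|S\cap R_\sigma|-\frac{|S\cap U|}w\Big)\Big|\le\frac wp\le\frac\delta2.$$

Each inner product has absolute value at most $1$. So if $R_\sigma$ satisfies (8), the graph of $f_\sigma$ contains at least $\delta p/4=p/(32k)$ points of $\mathcal E$.

The algorithm of Guruswami and Sudan (1999) lists all polynomials of degree at most $k$ that pass through more than $\sqrt{k|\mathcal E|}$ points of a given set $\mathcal E\subseteq\mathbb F_p^2$. It runs in time polynomial in $k$, $|\mathcal E|$ and $p$. Since $p\ge k^{10}$, we have $p/(32k)>\sqrt{k|\mathcal E|}$ for large $k$. This proves the claim.

**Removing the exceptions.** Let $\mathsf G$ be the injective generator. For $z\in\{0,1\}^{2k}$, define a circuit $C_z$ that contains $W$, the bijection and $z$. On input $S$, it proceeds as follows.

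1. It computes the list of seeds above.
2. If a listed seed $\sigma'$ satisfies $\mathsf G(\sigma')=z$, it answers according to the instance (5) determined by $W$ and $R_{\sigma'}$.
3. Otherwise, it answers according to $\mathcal M$.

Suppose that $z=\mathsf G(\sigma)$. By injectivity, only $\sigma$ can pass the test in step 2. By (8), $\sigma$ is listed whenever $\mathcal Y_j$ and $\mathcal M$ disagree on $S$. Hence $C_z$ decides $\mathcal Y_j$ on every input. If instead $z$ is uniform, it lies outside the image of $\mathsf G$ with probability $1-2^{-k}$, and then $C_z$ decides $\mathcal M$ on every input.

Jointly with $W$, consider the obfuscations of four circuits: the membership circuit of $\mathcal Y_j$, the circuit $C_{\mathsf G(\sigma)}$, the circuit $C_z$ with $z$ uniform, and the membership circuit of $\mathcal M$. The first two are indistinguishable by the security of the obfuscator, and so are the last two. The middle two are indistinguishable by the security of $\mathsf G$.

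Since $d$ is polynomial in $k$, every polynomial-time algorithm is fooled for large $k$. Lemma 4 gives $D\ge k/32=\Omega(d^{1/34})$, for layers on the instances $\mathcal Y_j$ and for losses on the instances $\mathcal Y_j^+$. The statement about neighborhood systems follows from Proposition 1. ∎
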